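# Efficiency of the driven process and detailed balance at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The driven process, or Doob transform, is the standard change of process for estimating large deviations of time averages by importance sampling. It differs from the exponential tilting by a boundary term, which is harmless on finite state spaces. We determine when it is asymptotically efficient for diffusions in $\mathbb R^d$ with unit additive noise and a smooth, Lipschitz, dissipative drift. The rare events are lower deviations of smooth observables that grow quadratically. In this setting, the driven process is efficient for every such observable if and only if the circulation of the drift around circles in the ball of radius $R$ is $o(R^2)$. When it is not efficient, no drift that is independent of time and of the time horizon is efficient. Switching off the driving force during a fixed final time interval always restores efficiency. For linear drifts and positive quadratic observables, we compute the second moment exponent, which can be worse than that of crude Monte Carlo. For isotropic friction, we find exactly how much rotation is compatible with efficiency for all positive quadratic observables. For equal rotation frequencies, this amount decreases like $1/\log d$.

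## I. Introduction

Rare fluctuations of time averages of a Markov process are often estimated by importance sampling (IS). One simulates a modified process under which the fluctuation is typical, and corrects the result with a likelihood factor [2]. The usual choice is the *driven process*, the time-homogeneous Markov process built from the principal eigenfunction $r$ of the tilted generator [3, 4]. Its likelihood factor is, up to normalization, that of the exponential tilting multiplied by the boundary term $r(X_0)/r(X_T)$.

Guyader and Touchette [1] characterize asymptotically efficient changes of measure by a typicality condition and a steepness condition. For finite Markov chains they discard the boundary term, which is bounded in that case. They also show that a single variable can matter. If one term of a sample mean of unit exponential variables is left untilted, then the estimator for the threshold $b$ remains efficient only for $b\le2$. On an unbounded state space, $1/r(X_T)$ is a single variable of this kind. We therefore ask: *for which dynamics is the driven process efficient, whatever the observable?*

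Efficiency is known for finite or uniformly recurrent chains, where $r$ is bounded above and below [5–8]. Collamore [9] and Chan and Lai [10] go beyond uniform recurrence. The latter single out the unbounded eigenfunction as the obstacle, and obtain optimal samplers by regeneration under minorization and drift conditions. On the negative side, changes of measure suggested by large deviation theory can fail for queueing networks [11] and nonconvex events [12]. Boundary terms are also known to modify rate functions [13]. We know of no characterization of the dynamics for which the driven process is efficient.

We give one for the diffusions and lower deviations described in Sec. II. In this setting the rare set is a half-line, the exponential tilting is efficient, and the boundary term does not affect the exponent of the probability. It can still change the exponent of the variance.

In Sec. III we show that the steepness of the driven process is the tail exponent of $1/r$ in its stationary state. We then prove the main result, Theorem 7: efficiency for all observables of quadratic growth is equivalent to a large-scale form of detailed balance. We also show that a partial tilting, which can destroy efficiency in [1], always restores it here. In Sec. IV we obtain explicit thresholds and exponents for linear diffusions.

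## II. Importance sampling with the driven process

### A. Large deviation probabilities

Let $P$ be the law of the diffusion
$$
dX_t=F(X_t)\,dt+d\beta_t,\qquad X_0=0,
$$
where $\beta$ is a Brownian motion in $\mathbb R^d$. Its generator is $\mathcal L=\frac12\Delta+F\cdot\nabla$. A subscript $x$ indicates that the process starts at $x$. The letters $c,C$ denote positive constants that do not depend on the time horizon $T$ and may change from line to line.

**Assumption 1.** *The drift $F$ is smooth and globally Lipschitz, and $F(x)\cdot Dx\le -c|x|^2+C$ for some symmetric positive definite matrix $D$.*

We want to estimate $P(M_T\in B)$, where
$$
M_T=\frac1T\int_0^Tf(X_t)\,dt,\qquad B=(-\infty,b].
$$

**Assumption 2.** *The observable $f$ is confining, meaning that it is smooth and $c|x|^2-C\le f(x)\le C(1+|x|^2)$.*

Both assumptions hold throughout the paper.

### B. The driven process

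The following facts are of a standard kind. They are proved in Appendix A.

**Lemma 1.** *For each $k>0$ there is exactly one pair $(E,r)$ such that*
$$
\mathcal Lr-kfr=-Er,\qquad r>0,\qquad r(0)=1,\qquad \lim_{|x|\to\infty}r(x)=0 .
$$
*Set $\phi=-\log r$, $V=kf-E$ and $G=F-\nabla\phi$. Then:*

*(a) $c|x|^2-C\le\phi(x)\le C(1+|x|^2)$.*

*(b) The diffusion with drift $G$ does not explode. Its law $Q_x$ is equivalent to $P_x$ on $[0,T]$, with*
$$
L_T\equiv\frac{dP_x}{dQ_x}=\exp\Big(\phi(X_T)-\phi(x)+\int_0^TV(X_t)\,dt\Big).
$$

*(c) This diffusion has a smooth positive invariant density $\rho$, with $\rho(e^\phi)\equiv\int e^\phi\rho\,dx<\infty$. Moreover,*
$$
\sup_t\mathbb E_{Q_x}[e^{\phi(X_t)}]\le Ce^{\phi(x)},\qquad \|Q_x(X_t\in\cdot)-\rho\|_{TV}\le Ce^{\phi(x)-ct}.
$$

We call $Q=Q_0$ the driven process. It is used for the threshold that it makes typical, so we always take
$$
b=\rho(f),\qquad I=E-kb .
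$$
For paths started at the origin,
$$
L_T=\exp\big(\phi(X_T)+kT(M_T-b)-TI\big).\tag{1}
$$
The action $W_T=-T^{-1}\log L_T$ therefore converges to $I$ in $Q$-probability. Comparison with Girsanov's formula gives $I=\frac12\rho(|\nabla\phi|^2)>0$.

We will also use the eigenvalue equation in the two forms
$$
V=\tfrac12|\nabla\phi|^2-F\cdot\nabla\phi-\tfrac12\Delta\phi,
\qquad \Delta\phi=|G|^2-|F|^2-2V.\tag{2}
$$

### C. Asymptotic efficiency

The moments of the IS estimator are
$$
Z_s(T)=\mathbb E_Q[L_T^s\,\mathbf 1_{M_T\le b}],\qquad s>0.
$$
We show below that the probability $Z_1(T)$ decays with exponent $I$. As in [1], a change of process is *asymptotically efficient*, or simply efficient, if its second moment decays with exponent $2I$. For the driven process this means
$$
R_Q(B)\equiv\lim_{T\to\infty}-\frac1T\log Z_2(T)=2I .
$$

The exponential tilting, whose density with respect to $P$ is proportional to $e^{-kTM_T}$, is efficient: by Lemma 1, its likelihood factor is at most $Ce^{-TI}$ on $\{M_T\le b\}$. Its drift depends on time, however. The price of using $G$ instead is the term $\phi(X_T)$ in (1).

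## III. Efficiency results

### A. Steepness of the driven process

We first show that shifting the typical value of $M_T$ by $\delta$ has a cost of order $\delta^2$.

**Lemma 2.** *For all small $|\delta|$ there is a smooth drift $G_\delta$, with $|G_\delta-G|\le C|\delta|$, whose diffusion $Q^\delta$ converges in total variation to an invariant density $\rho_\delta\ge\rho/2$. Under $Q^\delta$, $M_T\to b+\delta$ in probability, and $dQ/dQ^\delta\ge e^{-C\delta^2T}$ on $[0,T]$ with probability tending to one. The constant $C$ does not depend on $\delta$.*

*Proof.* Since $f$ is not constant, there is $h\in C_c^\infty$ with $\rho(h)=0$ and $\rho(hf)=1$. Put
$$
\rho_\delta=(1+\delta h)\rho,\qquad G_\delta=\frac{G+\delta\,\nabla(h\rho)/(2\rho)}{1+\delta h}.
$$
Outside a fixed compact set $G_\delta=G$, so the Lyapunov argument of Appendix A shows that $Q^\delta$ is ergodic. Its invariant density is $\rho_\delta$, because
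$$
\rho_\delta G_\delta-\tfrac12\nabla\rho_\delta=\rho G-\tfrac12\nabla\rho
$$
is divergence free. The remaining claims follow from the ergodic theorem and Girsanov's formula. ∎

Define
$$
s^*=\sup\Big\{s:\int r^{-s}\rho\,dx<\infty\Big\}.
$$
By Lemma 1(c), $s^*\ge1$.

**Theorem 3.** *If $0<s\le s^*$, then $T^{-1}\log Z_s(T)\to-sI$. If $s>s^*$, then $\limsup_T T^{-1}\log Z_s(T)>-sI$. In particular, $P(M_T\le b)$ decays with exponent $I$, and the driven process is efficient if and only if $s^*\ge2$.*

*Proof. Step 1: lower bound.* Change measure to $Q^\delta$ with $\delta<0$. Since $\phi$ is bounded below, (1) and Lemma 2 give
$$
\liminf_T T^{-1}\log Z_s(T)\ge-sI+sk\delta-C\delta^2 .
$$
Letting $\delta\to0$, the lower limit is at least $-sI$ for every $s>0$.

*Step 2: upper bound for $s<s^*$.* By (1), $Z_s(T)\le e^{-sTI}\,\mathbb E_Q[e^{s\phi(X_T)}]$. The function
$$
u(t,x)=\mathbb E_{Q_x}[\min(e^{s\phi(X_t)},n)]
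$$
is a nonnegative solution of the backward equation. The parabolic Harnack inequality and stationarity give, for $T\ge1$,
$$
u(T,0)\le C\inf_{|y|\le1}u(T+1,y)\le C\rho\big(u(T+1,\cdot)\big)\le C\rho(e^{s\phi}).
$$
The constants do not depend on $T$ or $n$. Hence $Z_s(T)\le Ce^{-sTI}$.

*Step 3: upper bound for $s=s^*<\infty$.* Under $P$, let $N_T=\int_0^TX_t\cdot d\beta_t$. On $\{M_T\le b\}$, Assumption 2 gives $\langle N\rangle_T=\int_0^T|X_t|^2dt\le CT$. Itô's formula for $|X_T|^2$ and Lemma 1(a) then give $\log L_T\le CT+aN_T$ on this event, for $T\ge1$ and a constant $a$. Using the exponential supermartingale of $qaN$, we obtain
$$
Z_{1+q}(T)=\mathbb E_P[L_T^q\mathbf 1_{M_T\le b}]\le e^{C_qT}\qquad\text{for all }q>0.\tag{3}
$$
Now $\log Z_s(T)$ is convex in $s$. Interpolate between $s<s^*$ and $s^*+1$, let $T\to\infty$, and then let $s\uparrow s^*$.

*Step 4: the case $s>s^*$.* We append a costly final excursion to an almost typical path. Fix $\sigma\in(s^*,s)$. By the definition of $s^*$, there is a sequence $u\to\infty$ along which $\rho(\phi>u)\ge e^{-\sigma u}$.

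Let $\mathbb B$ be the unit ball and $t=\alpha u$, with $\alpha$ a large constant. By Lemma 1(c), for $x\in\mathbb B$,
$$
Q_x(\phi(X_t)>u)\ge e^{-\sigma u}-Ce^{-(\sigma+1)u}.
$$
Since $\mathbb E_{Q_x}[L_t]=1$ and $\phi$ is bounded below, Markov's inequality gives
$$
Q_x\Big(\int_0^tV\,dt'>(\sigma+1)u\Big)\le Ce^{-(\sigma+1)u}.
$$
Put $Y=u^{-1}\int_0^t(f-b)\,dt'$. As $V$ is bounded below and $k(f-b)=V+I$, there is a constant $y_0$ such that, for large $u$ in the sequence,
$$
Q_x\big(\phi(X_t)>u,\ |Y|\le y_0\big)\ge\tfrac12e^{-\sigma u},\qquad x\in\mathbb B.
$$

Fix $\eta\in(0,1)$ and cover $[-y_0,y_0]$ by $J$ intervals $[y-\eta,y]$ with $|y|\le y_0+1$. By the pigeonhole principle, there are one such interval and a set $\mathbb B_u\subset\mathbb B$, with $\rho(\mathbb B_u)\ge\rho(\mathbb B)/J$, such that
$$
Q_x\big(\phi(X_t)>u,\ Y\in[y-\eta,y]\big)\ge\frac{e^{-\sigma u}}{2J},\qquad x\in\mathbb B_u.\tag{4}
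$$
Passing to a subsequence, we may assume that $y$ does not depend on $u$.

For small $\varepsilon>0$, take $T_0=u/\varepsilon$ and $\delta=-\varepsilon(y+\eta)$. Consider the event
$$
\Big\{X_{T_0}\in\mathbb B_u,\quad u^{-1}\int_0^{T_0}(f-b)\,dt'\in[-y-2\eta,-y]\Big\}.
$$
By Lemma 2, its $Q^\delta$-probability is at least $\rho(\mathbb B)/(2J)-o(1)$. Its $Q$-probability is therefore at least $ce^{-C'\varepsilon u}$, where $C'$ does not depend on $\varepsilon$ or $\eta$.

Follow this event by the one in (4), and set $T=T_0+t$. Then $-3\eta u\le T(M_T-b)\le0$ and $\phi(X_T)>u$. The Markov property and (1) give
$$
e^{sTI}Z_s(T)\ge c\exp\big[(s-\sigma-3sk\eta-C'\varepsilon)u\big].
$$
The coefficient of $u$ is positive for small $\eta$ and $\varepsilon$, and $T$ is proportional to $u$. ∎

Call a drift *autonomous* if it is locally Lipschitz, depends on neither $t$ nor $T$, and defines a nonexplosive diffusion. The next result is the diffusion analogue of the uniqueness theorem of [6].

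**Proposition 4.** *An efficient autonomous drift must equal $G$. Thus no autonomous drift is efficient when $s^*<2$.*

*Proof.* Let $Q'$ have an autonomous drift $G'\ne G$. For small $\delta<0$, write its second moment as
$$
\mathbb E_{Q^\delta}\Big[\Big(\frac{dP}{dQ^\delta}\Big)^2\frac{dQ^\delta}{dQ'}\,\mathbf 1_{M_T\le b}\Big].
$$
Under $Q^\delta$, $\log(dQ^\delta/dQ')=N_T+\frac12\langle N\rangle_T$, where $N$ is a local martingale with $\langle N\rangle_T=\int_0^T|G_\delta-G'|^2dt$.

On some ball, $|G_\delta-G'|$ is bounded away from zero uniformly in small $\delta$. Hence $\liminf\langle N\rangle_T/T\ge c_0>0$, with $c_0$ independent of $\delta$, and $N_T/\langle N\rangle_T\to0$. As in Step 1, the lower exponential growth rate of the second moment is at least
$$
-2I+2k\delta-2C\delta^2+c_0/2.
$$
This exceeds $-2I$ for small $|\delta|$. ∎

### B. Detailed balance at infinity

The original diffusion satisfies detailed balance when $F$ is a gradient, that is, when all its circulations vanish. We say that it satisfies *detailed balance at infinity* if
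$$
\sup_{\mathcal C\subset\{|x|\le R\}}\Big|\oint_{\mathcal C}F\cdot dx\Big|=o(R^2),\qquad R\to\infty,\tag{5}
$$
where $\mathcal C$ ranges over planar circles. For a Lipschitz drift the left side is always $O(R^2)$. The condition is automatic for $d=1$. A linear drift satisfies it exactly when its matrix is symmetric.

We need two geometric lemmas, proved in Appendix B.

**Lemma 5.** *If (5) holds, then for every $\varepsilon>0$ there is a smooth function $U$, with bounded Laplacian, such that $|F+\nabla U|\le\varepsilon|x|+C$.*

**Lemma 6.** *Let $H$ be a Lipschitz vector field with nonzero circulation around some circle. Then there are a smooth function $\psi\ge0$ and a curve $z:(-\infty,0]\to\mathbb R^d$ with the following properties:*

*(a) $\psi=|x|^2$ outside a compact subset of $\mathbb R^d\setminus\{0\}$, and the origin is the only zero and the only critical point of $\psi$;*

*(b) $\dot z=\nabla\psi(z)$, $z(-\infty)=0$, and $\int H(z)\cdot dz>0$.*

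**Theorem 7.** *Under Assumption 1, the following are equivalent:*

*(i) $F$ satisfies detailed balance at infinity;*

*(ii) for every confining $f$ and every $k>0$, the driven process is efficient;*

*(iii) for every confining $f$ and every $k>0$, some autonomous drift is efficient.*

*Proof.* Statements (ii) and (iii) are equivalent by Proposition 4.

*(i) implies (ii).* Fix $s\in(1,2)$. Take $U$ from Lemma 5, with $\varepsilon$ small, and set
$$
g=F+\nabla U,\qquad m=e^{-s(U+\phi)}.
$$
We compare $\rho$ with $m$, using the Fokker–Planck operator $\mathcal L_Q^*m=\frac12\Delta m-\nabla\cdot(Gm)$. From $\nabla(U+\phi)=g-G$ and the second identity in (2),
$$
\begin{aligned}
\frac{\mathcal L_Q^*m}{m}={}&-\frac{(s-1)(2-s)}2|G|^2-s(s-1)\,G\cdot g+\frac{s^2}2|g|^2\\
&-(2-s)\Big(V+\frac{|F|^2}2\Big)-\frac s2\Delta U-\nabla\cdot F .
\end{aligned}
$$
Maximizing the first line over $G$ gives
$$
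\frac{\mathcal L_Q^*m}{m}\le\frac{s^2}{2(2-s)}|g|^2-(2-s)V+C .
$$
Since $V\ge c|x|^2-C$, this is negative outside a ball when $\varepsilon$ is small enough.

Outside that ball, $m/\rho$ is therefore a positive superharmonic function for the generator $\rho^{-1}\mathcal L_Q^*(\rho\,\cdot)$. This generator defines the time reversal of the driven process, which is recurrent. Stopping it on the boundary of the ball shows that $m/\rho$ is bounded below by its minimum there. Hence
$$
\rho\,r^{-s}\le Ce^{-sU}.
$$

For small $\varepsilon$, Assumption 1 gives $\nabla U\cdot Dx\ge c|x|^2$ at large $|x|$. Integrating along the flow $\dot x=Dx$ gives $U\ge c|x|^2-C$. Thus $\rho r^{-s}$ is integrable for every $s\in(1,2)$. It follows that $s^*\ge2$, and Theorem 3 applies.

*(ii) implies (i).* Suppose that (5) fails. We build the eigenfunction first and deduce the observable from it.

There are radii $R_n\to\infty$ and circles in $\{|x|\le R_n\}$ with circulation at least $cR_n^2$. The fields $F(R_nx)/R_n$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a field $H$ with $H(0)=0$, and the rescaled circles converge to a circle around which $H$ has nonzero circulation.

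Take $\psi$ and $z$ from Lemma 6. The function $\chi=\psi-|x|^2$ is supported in an annulus. Thin the sequence so that $R_{n+1}/R_n\to\infty$ and the dilates of this annulus by $R_n$ are disjoint. Define
$$
\phi(x)=\lambda\Big(|x|^2+\sum_nR_n^2\,\chi(x/R_n)\Big).
$$
With constants independent of $\lambda>0$,
$$
\phi\ge c\lambda|x|^2,\qquad c\lambda|x|\le|\nabla\phi|\le C\lambda|x|,\qquad|\nabla^2\phi|\le C\lambda .
$$
For large $\lambda$, the observable
$$
f=\tfrac12|\nabla\phi|^2-F\cdot\nabla\phi-\tfrac12\Delta\phi
$$
is therefore confining. By (2) and uniqueness in Lemma 1, its eigenpair at $k=1$ is $(0,e^{-\phi})$.

Under the corresponding driven process, $X/R_n$ has noise $d\beta/R_n$ and drift $G(R_nx)/R_n$. These drifts are uniformly Lipschitz and converge locally uniformly to $H-\lambda\nabla\psi$. Likewise, $\phi(R_nx)/R_n^2\to\lambda\psi(x)$.

The path $\xi(t)=z(\lambda t)$ satisfies $\dot\xi=\lambda\nabla\psi(\xi)$. Its small-noise cost is
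$$
\frac12\int_{-\infty}^0|\dot\xi-H(\xi)+\lambda\nabla\psi(\xi)|^2dt
=2\lambda\psi(z(0))-2\int H(z)\cdot dz+\frac1{2\lambda}\int_{-\infty}^0|H(z)|^2dt .
$$
The last integral is finite, because $H(0)=0$ and $\dot z=2z$ near the origin. Fix $\lambda$ so large that this cost is strictly less than $2\lambda\psi(z(0))$.

Replace a remote initial part of $\xi$ by a straight segment from $0$, traversed in unit time. This changes the cost arbitrarily little. We obtain a path from $0$ to $z(0)$, of finite duration $t_1$, whose cost $\mathcal A$ satisfies $\mathcal A<s\lambda\psi(z(0))$ for some $s<2$.

Schilder's lower bound [14, Sec. 5.2] and Gronwall's inequality give, for every $\eta>0$,
$$
\inf_{|x|\le1}Q_x\big(|X_{t_1}/R_n-z(0)|<\eta\big)\ge e^{-R_n^2(\mathcal A+o(1))}.
$$
For small $\eta$ and all large $n$, stationarity then yields
$$
\rho(e^{s\phi})\ge\rho(|x|\le1)\inf_{|x|\le1}\mathbb E_{Q_x}[e^{s\phi(X_{t_1})}]\ge e^{cR_n^2}.
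$$
Hence $\rho(e^{s\phi})=\infty$ and $s^*<2$. By Theorem 3, (ii) fails. ∎

### C. Partial tilting

By Proposition 4, a remedy for inefficiency cannot be autonomous. A very simple time dependence is enough. Choose $\tau>0$ such that
$$
\phi\le\tau V+C,\tag{6}
$$
which is possible by Lemma 1(a) and Assumption 2.

**Theorem 8.** *For $T\ge\tau$, let $\tilde Q$ be the process with drift $G$ on $[0,T-\tau]$ and the original drift $F$ on $(T-\tau,T]$. Then*
$$
\mathbb E_{\tilde Q}\Big[\Big(\frac{dP}{d\tilde Q}\Big)^2\mathbf 1_{M_T\le b}\Big]\le Ce^{-2TI}.
$$
*Thus $\tilde Q$ is efficient, whether or not (5) holds.*

*Proof.* The likelihood factor is $L_{T-\tau}$. On $\{M_T\le b\}$ we have $\int_0^TV\,dt\le-TI$, so
$$
L_{T-\tau}^2\mathbf 1_{M_T\le b}\le e^{-2TI}\exp\Big(2\phi(X_{T-\tau})-2\int_{T-\tau}^TV\,dt\Big).\tag{7}
$$
Let $w(t,x)=r(x)^{a(t)}$, with $a(t)=1-t/\tau$ for $t\in[0,\tau]$. Since $\mathcal Lr=Vr$ and $a\in[0,1]$, concavity gives $\mathcal Lw\le aVw$. By (6) and the lower bound on $V$,
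$$
(\partial_t+\mathcal L-2V)w\le\big(\phi/\tau-(2-a)V\big)w\le Cw .
$$
Therefore $w(t,X_t)\exp(-Ct-2\int_0^tV\,dt')$ is a supermartingale under $P_x$. As $w(\tau,\cdot)=1$,
$$
\mathbb E_{P_x}\big[e^{-2\int_0^\tau V\,dt}\big]\le e^{C\tau-\phi(x)} .
$$
Conditioning (7) at time $T-\tau$ bounds the second moment by $Ce^{-2TI}\mathbb E_Q[e^{\phi(X_{T-\tau})}]$, and Lemma 1(c) gives the claim. The matching lower bound on the second moment is $Z_1(T)^2$. ∎

### D. Interpretation

In [1], moment exponents are obtained from a joint large deviation principle for $(M_T,W_T)$. They take the form $\inf_w\{sw+I_Q^B(w)\}$, where $I_Q^B$ is the cost of the action on the rare event. Whenever that representation applies, Theorem 3 says that the steepest supporting line of $I_Q^B$ to the left of the typical action $I$ has slope $-s^*$. Our proofs do not require the joint principle.

The role of detailed balance is seen by writing $\rho/r^2=e^{-2U_\rho}$. The stationary Fokker–Planck equation becomes
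$$
\nabla\cdot\big(\rho\,(F+\nabla U_\rho)\big)=0 .
$$
Thus $-\nabla U_\rho$ is the gradient part of $F$ in the decomposition weighted by $\rho$. The driven process is efficient as soon as this gradient part has a normalizable equilibrium state. If $F$ is a gradient, the weight is irrelevant. Otherwise the weight may concentrate along a spiral on which $F$ pushes outwards, and this is what Lemma 6 exploits.

## IV. Linear diffusions and examples

### A. Quadratic observables

Let $F(x)=-Ax$, where all eigenvalues of $A$ have positive real part. Let $f(x)=\frac12x\cdot\Gamma x$ with $\Gamma\succ0$. Both assumptions hold.

The driven process is then linear (see, e.g., [15]). We have $\phi=\frac12x\cdot\Pi x$ and $E=\frac12\operatorname{tr}\Pi$, and $\rho$ is a centered Gaussian with covariance $\Sigma$, where
$$
\Pi^2+A^\top\Pi+\Pi A=k\Gamma,\qquad(A+\Pi)\Sigma+\Sigma(A+\Pi)^\top=\mathrm{Id}.\tag{8}
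$$
For any real matrix $A$, the first equation has a unique solution $\Pi\succ0$, which depends continuously on $A$ and $k\Gamma$ [16].

It follows that $s^*=1/\lambda_{\max}(\Sigma\Pi)$. By Theorem 3, the driven process is efficient if and only if
$$
K\equiv\tfrac12\Sigma^{-1}-\Pi\succeq0 .
$$
By (8), $K$ is the unique solution of
$$
K\Sigma+\Sigma K=A\Sigma+\Sigma A^\top.\tag{9}
$$

Write $A=S+\Omega$, with $S$ symmetric and $\Omega$ antisymmetric. Let $\pm i\omega_j$ be the paired eigenvalues of $\Omega$, with $\omega_1\ge\dots\ge\omega_{\lfloor d/2\rfloor}\ge0$, and define
$$
\nu(\Omega)=\frac2d\sum_{j=1}^{\lfloor d/2\rfloor}\omega_j\cot\frac{(2j-1)\pi}{2d}.
$$

**Theorem 9.** *If $\lambda_{\min}(S)\ge\nu(\Omega)$, the driven process is efficient for all $\Gamma\succ0$ and $k>0$. If $\lambda_{\max}(S)<\nu(\Omega)$, it is inefficient for some such $\Gamma$ and $k$. In particular, for $S=\gamma\,\mathrm{Id}$ with $\gamma>0$, it is efficient for all $\Gamma\succ0$ and $k>0$ if and only if $\gamma\ge\nu(\Omega)$.*

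The determinant argument below is borrowed from the theory of operators with real spectrum and of triangular truncation [17, 18].

*Proof.* Work in an orthonormal basis in which $\Sigma=\operatorname{diag}(c_1,\dots,c_d)$. For a unit vector $v$, (9) gives
$$
v\cdot Kv=v\cdot Sv+\operatorname{tr}(\Omega^\top\Xi),\qquad\Xi_{ij}=v_iv_j\frac{c_j-c_i}{c_i+c_j}.\tag{10}
$$
The matrix $vv^\top+\Xi$ has entries $2v_iv_jc_j/(c_i+c_j)$. It is the product of a positive semidefinite matrix and $\Sigma$. Its eigenvalues $\mu_l$ are therefore nonnegative, and their sum is $1$.

The determinant $\det(\zeta-\Xi-tvv^\top)$ is affine in $t$. Averaging over $t=\pm1$ and using $\Xi^\top=-\Xi$, we find
$$
2\det(\zeta-\Xi)=\prod_l(\zeta-\mu_l)+\prod_l(\zeta+\mu_l).
$$
Hence $i\sigma$, with $\sigma>0$, is an eigenvalue of $\Xi$ exactly when $\Theta(\sigma)=\sum_l\arctan(\mu_l/\sigma)$ is an odd multiple of $\pi/2$. Since $\Theta'<0$ and $\Theta(\infty)=0$, these roots are simple, and the $j$th largest satisfies $\Theta(\sigma_j)=(2j-1)\pi/2$. By concavity, $\Theta(\sigma)\le d\arctan(1/(d\sigma))$. Therefore
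$$
\sigma_j\le\frac1d\cot\frac{(2j-1)\pi}{2d}.\tag{11}
$$
Von Neumann's trace inequality gives $|\operatorname{tr}(\Omega^\top\Xi)|\le2\sum_j\omega_j\sigma_j\le\nu(\Omega)$. With (10), this proves the first statement.

For the second, take $v=d^{-1/2}(1,\dots,1)$ and $c_i=t^i$, and let $t\to\infty$. Then $vv^\top+\Xi$ tends to a triangular matrix with diagonal entries $1/d$, so (11) becomes an equality. The normal form of antisymmetric matrices lets us choose the orthonormal basis so that $\operatorname{tr}(\Omega^\top\Xi)\to-\nu(\Omega)$. If $\lambda_{\max}(S)<\nu(\Omega)$, we thus obtain $\Sigma\succ0$ for which the solution $K$ of (9) has a negative eigenvalue.

It remains to realize this $K$. Set
$$
\Pi=(2\varepsilon)^{-1}\Sigma^{-1}-K,\qquad\Gamma=\Pi^2+A^\top\Pi+\Pi A .
$$
Both matrices are positive definite for small $\varepsilon$. They satisfy (8) with $k=1$ and covariance $\varepsilon\Sigma$, and they give the same $K$. ∎

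Suppose that $S=\gamma\,\mathrm{Id}$ and all frequencies equal $\omega$. The threshold is then $\omega=\gamma$ for $d=2$, and $\omega\sim\pi\gamma/(2\log d)$ as $d\to\infty$. Any fixed nonzero rotation therefore causes inefficiency for some quadratic observable in high dimension. By Theorem 7, it does so for some confining observable already in the plane.

### B. Size of the loss

Keep $k$, $b$ and $I$ fixed. For another parameter $j>0$, write $Q_j,\Pi_j,\Sigma_j,E_j,b_j$ for the corresponding objects, and let $\Lambda_j=\Sigma_j^{-1}-\Pi_j$.

**Proposition 10.** *In the setting of Sec. IV A, the number $j_*=\inf\{j\ge k:\Lambda_j\succ\Pi_k\}$ is finite, and*
$$
R_Q(B)=I+E_{j_*}-j_*b .
$$
*Moreover, $R_Q(B)\le I+E_j-jb$ for every $j>k$ such that $\Lambda_j-\Pi_k$ is not positive definite.*

*Proof.* Changing measure to $Q_j$ gives
$$
Z_2(T)=\mathbb E_{Q_j}\Big[e^{\frac12X_T\cdot(\Pi_j+\Pi_k)X_T}\,e^{T[(k+j)M_T-E_k-E_j]}\,\mathbf 1_{M_T\le b}\Big].\tag{12}
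$$
Under $Q_j$, the covariance of $X_T$ increases to $\Sigma_j$. If $\Lambda_j\succ\Pi_k$, then (12) yields
$$
Z_2(T)\le Ce^{-T(I+E_j-jb)}.\tag{13}
$$

Now let $j>k$, and suppose that $v\cdot(\Lambda_j-\Pi_k)v\le0$ for some $v\ne0$. The two relative entropy rates between $Q_j$ and $Q_k$ are positive and add up to $(j-k)(b-b_j)$. Hence $b_j<b$.

Under $Q_j$, write $X_t=\tilde X_t+\Psi_T(t)X_T$, where
$$
\Psi_T(t)=\operatorname{Cov}(X_t,X_T)\operatorname{Cov}(X_T)^{-1}.
$$
The process $\tilde X$ is independent of $X_T$ and has bounded variance. For $T\ge1$ we have $|\Psi_T(t)|\le Ce^{-c(T-t)}$, and $\int_0^Tf(\Psi_T(t)v)\,dt$ converges to some $a>0$. Conditionally on $X_T=x$ with $|x-y\sqrt T\,v|\le1$, it follows that $M_T\to b_j+ay^2$ in probability, uniformly in $x$.

For these $x$, the first exponential in (12) times the density of $X_T$ is at least $e^{-o(T)}$, by the choice of $v$. Choose $y$ so that $b_j+ay^2$ lies arbitrarily little below $b$. Then
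$$
\liminf_T T^{-1}\log Z_2(T)\ge-(I+E_j-jb).\tag{14}
$$

By (8), $E_j=O(\sqrt j)$. If $j_*$ were infinite, (14) would contradict (3). The formula follows by approaching $j_*$ from above in (13) and from below in (14). When $j_*=k$, use Step 1 of Theorem 3 in place of (14). ∎

### C. Examples

**Example 1 (Ornstein–Uhlenbeck process).** Let $d=1$, $A=\gamma$ and $f=x^2/2$. The typical value of $M_T$ under $P$ is $\bar m=1/(4\gamma)$. From (8), $\Pi=\sqrt{\gamma^2+k}-\gamma$ and $\Sigma^{-1}=2\sqrt{\gamma^2+k}$, so
$$
s^*=\frac{2}{1-b/\bar m}.
$$
This tends to $2$ as $b\to0$. Detailed balance therefore guarantees the optimal exponent for the second moment, but for no higher moment. ■

**Example 2 (Mean square displacement).** Let $\Gamma=\mathrm{Id}$. Then the driven process is efficient for all $k>0$ if and only if $S\succeq0$.

To see this, note that $\Lambda=\Sigma^{-1}-\Pi$ is positive definite by Lemma 1(c). By (8), it solves $\Lambda^2-A^\top\Lambda-\Lambda A=k\,\mathrm{Id}$. Testing the two Riccati equations on unit eigenvectors $v$ of $\Pi$ and $v'$ of $\Lambda$, with eigenvalues $p$ and $p'$, gives
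$$
p^2+2p\,v\cdot Sv=k,\qquad p'^2-2p'\,v'\cdot Sv'=k .
$$
If $S\succeq0$, then $\Pi\preceq\sqrt k\,\mathrm{Id}\preceq\Lambda$, so $K=(\Lambda-\Pi)/2\succeq0$. Conversely, the same equations give $2\sqrt k\,\Sigma\to\mathrm{Id}$ as $k\to\infty$, and then $K\to S$ by (9). The comparison of the two Riccati solutions is familiar from the control theory of passive systems [19]. ■

**Example 3 (Trapped particle in a shear flow).** Take $\Gamma=\mathrm{Id}$ and
$$
A=\begin{pmatrix}\gamma&-2\\0&\gamma\end{pmatrix},\qquad\gamma>0 .
$$
By Example 2, the driven process is efficient for all $k$ exactly when $\gamma\ge1$.

Now let $k=1/20$ and $j=1/2$. In the limit $\gamma\to0$, the solutions of (8) are
$$
\Pi_k=\frac1{10}\begin{pmatrix}1&2\\2&9\end{pmatrix},\quad
\Sigma_k=\begin{pmatrix}5&0\\0&5/9\end{pmatrix},\quad
\Pi_j=\frac12\begin{pmatrix}1&1\\1&3\end{pmatrix},\quad
\Sigma_j=\begin{pmatrix}1&0\\0&1/3\end{pmatrix}.
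$$
Hence $b=25/9$ and $I=13/36$. Moreover,
$$
\det(\Lambda_j-\Pi_k)=-\tfrac14,\qquad I+E_j-jb=-\tfrac1{36}.
$$
By continuity and Proposition 10, $R_Q(B)<0$ for all small $\gamma>0$. The variance under the driven process then grows exponentially, while that of crude Monte Carlo decays exponentially. The cutoff of Theorem 8 brings the exponent back to $2I$. ■

We have not treated upper deviations, current-type observables or degenerate noise. It would be interesting to find the analogue of Theorem 7 for underdamped dynamics, where time reversal also reverses velocities.

## Appendix A: The spectral problem

We use the following standard facts about diffusions with unit noise and smooth drift.

* Suppose that a smooth positive function $\mathcal V$ tends to infinity and that the generator $\mathcal G$ satisfies $\mathcal G\mathcal V\le-\mathcal V+C$. Then the diffusion is nonexplosive and positive Harris recurrent, and $\mathcal V$ is integrable in the stationary state. Expectations of functions bounded by $\mathcal V$ converge to their stationary values with error at most $C\mathcal V(x)e^{-ct}$ [20].
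* For a recurrent diffusion, the positive solution of the stationary Fokker–Planck equation is unique up to a factor, and the associated time-reversed diffusion is recurrent [21, Ch. 4].

*Proof of Lemma 1.* Let $(E_n,r_n)$ be the principal Dirichlet eigenpair of $-\mathcal L+kf$ on the ball of radius $n$, with $r_n(0)=1$. The eigenvalues decrease and are at least $k\min f$, so they converge to some $E$. By the Harnack inequality and interior estimates, a subsequence of $r_n$ converges to a smooth positive eigenfunction $r$.

For small $\delta>0$ there is $R_0$ such that, for all $n$ and $|x|\ge R_0$,
$$
kf>E_n,\qquad(\mathcal L-kf+E_n)e^{-\delta|x|^2}\le0 .
$$
The maximum principle on $R_0<|x|<n$ gives $r_n\le Ce^{-\delta|x|^2}$. This proves the lower bound in (a).

Next, rescale the ball of radius $1/(1+|x|)$ around $x$ to unit size. The equation for $r$ then has uniformly bounded coefficients. By Harnack's inequality, $\phi$ has bounded oscillation on the ball of half that radius. A chain of $O(1+|x|^2)$ such balls joins $0$ to $x$, which gives the upper bound in (a).

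The generator with drift $G$ is $\mathcal L_Q=r^{-1}(\mathcal L-V)(r\,\cdot)$. Therefore
$$
\mathcal L_Qe^\phi=-Ve^\phi\le-e^\phi+C,
$$
which gives nonexplosion and (c). Girsanov's theorem, Itô's formula and (2) give (b).

The last paragraph applies to any positive eigenfunction that vanishes at infinity. It yields
$$
e^{Et}\,\mathbb E_{P_x}\big[e^{-k\int_0^tf\,dt'}\big]=r(x)\,\mathbb E_{Q_x}[e^{\phi(X_t)}]\longrightarrow r(x)\rho(e^\phi).
$$
This determines $E$ and, together with $r(0)=1$, determines $r$. ∎

## Appendix B: Geometric lemmas

*Proof of Lemma 5.* Let $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\kappa$ be a smooth, radial, radially nonincreasing probability density supported in the unit ball. For $\eta\in(0,1)$, set
$$
F^\eta(x)=\int F(x+\eta\langle x\rangle y)\,\kappa(y)\,dy .
$$
Then $|F^\eta-F|\le C\eta\langle x\rangle$ and $|\nabla F^\eta|\le C$. Differentiating the kernel gives $|\nabla^2F^\eta|\le C_\eta/\langle x\rangle$. Also,
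$$
(\partial_iF_j^\eta-\partial_jF_i^\eta)(x)=\int(\partial_iF_j-\partial_jF_i)(x+\eta\langle x\rangle y)\,\kappa(y)\,dy+O(\eta).
$$

On each plane parallel to the coordinate directions $i,j$, the kernel $\kappa$ is a superposition of indicator functions of discs. By Stokes' theorem, the integral is bounded by $C(\eta\langle x\rangle)^{-2}$ times the supremum in (5) at $R=2\langle x\rangle$. It therefore tends to zero as $|x|\to\infty$.

Define $U(x)=-\int_0^1F^\eta(tx)\cdot x\,dt$. The derivative bounds show that $\Delta U$ is bounded. Moreover,
$$
F_i^\eta(x)+\partial_iU(x)=\sum_j\int_0^1t\,x_j\,(\partial_jF_i^\eta-\partial_iF_j^\eta)(tx)\,dt .
$$
Hence $\limsup_{|x|\to\infty}|F+\nabla U|/|x|\le C\eta$, with $C$ independent of $\eta$. Take $\eta$ small. ∎

*Proof of Lemma 6.* After a small translation, the circle $\mathcal C$ avoids the origin. Orient it so that its circulation $c_0$ is positive. Let $\mathcal R_\theta$ be the rotation about the center of $\mathcal C$ that turns it through the angle $\theta$ and fixes the directions normal to its plane. Let $p$ be a point of $\mathcal C$ nearest to the origin.

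Choose $a>0$ smaller than $|p|$ and than the radius of $\mathcal C$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[a,\infty)$. For an integer $n\ge1$, set
$$
\Phi(x)=\mathcal R_{2\pi n\vartheta(\operatorname{dist}(x,\mathcal C))}(x).
$$
The rotations preserve the distance to $\mathcal C$, so $\Phi$ is a diffeomorphism. It is the identity outside the $a$-neighborhood of $\mathcal C$.

Consider the curve $\sigma(t)=\Phi(tp)$. For $t\in[0,1]$ we have $\operatorname{dist}(tp,\mathcal C)=(1-t)|p|$. The angle of rotation therefore increases monotonically from $0$ to $2\pi n$, and it varies only while $|tp-p|\le a$. Separating the rotational part of $\dot\sigma$ from the rest gives
$$
\int_0^1H(\sigma)\cdot d\sigma=n\big(c_0+O(a)\big)+O(1),
$$
with constants independent of $n$ and of small $a$. Choose $a$ small, and then $n$ large, so that this is positive.

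The function $u=|\Phi^{-1}(x)|^2$ satisfies (a), and $u(\sigma(t))=t^2|p|^2$. It remains to make its gradient tangent to $\sigma$. This already holds for $t\le t_0$, with $t_0>0$ small.

Take tubular coordinates $(t,y)$ around $\sigma([t_0/2,2])$, with $y$ in the normal directions. Let $\chi_1$ be a smooth cutoff supported in $(t_0/2,2)$ and equal to $1$ on $[t_0,1]$. Let $\chi_2$ be a smooth compactly supported cutoff equal to $1$ near $0$. Define
$$
\psi=u-\chi_1(t)\,\chi_2(y/\eta)\;y\cdot\partial_yu(t,0).
$$
On the support of the correction, $\psi=u+O(\eta)$ and $\partial_t\psi=\partial_tu+O(\eta)$. Both are positive for small $\eta$, so (a) still holds.

Along $\sigma((0,1])$, the normal derivatives of $\psi$ vanish and its tangential derivative is positive. Thus $\nabla\psi$ is a positive multiple of $\dot\sigma$. Reparametrizing this curve gives $z$ satisfying (b). ∎
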